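# How many moments does persistency need? A sharp threshold for normal coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal moment model estimates the *persistency* of a 0-1 variable, the probability that it equals one at the optimum, from $m$ moments of each objective coefficient. We determine how large $m$ must be when the moments are those of normal distributions and the range is unrestricted. Weight the variables by their standard deviations, and let $N$ bound the ratio of the total weight to the largest weight of a feasible solution. Let $N\to\infty$ and $m/\ln N\to\gamma$. Over all 0-1 problems, the largest normalized distance between the persistencies computed from $m$ moments and from the complete marginals tends to $1-\rho(\gamma)$, for an explicit function $\rho$. This function vanishes exactly when $\gamma\le1$ and increases to one as $\gamma\to\infty$. For matroid bases, including spanning trees, the same limit holds without weights. For matroids we also show that the largest distance to the true persistencies under independent normal coefficients tends to $e^{-\rho(\gamma)}$.

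**Key words.** Persistency · Moment problems · Hermite polynomials · Matroids

## 1. Introduction

Consider the problem

$$\max\{\tilde{\boldsymbol c}^{\top}\boldsymbol x:\ \boldsymbol x\in\mathcal X\subseteq\{0,1\}^n\}\tag{1}$$

with a random objective. Bertsimas, Natarajan and Teo [4] estimate the persistencies of its variables with the *marginal moment model* (MMM). The model fixes $m$ moments of each $\tilde c_i$, selects the joint distribution with the largest expected optimal value, and reports the persistencies under that distribution. Fixing the complete marginals instead gives the *marginal distribution model* (MDM) [15, 16]. The formulation in [4] allows any $m$. The experiments there use $m=2$ and find good agreement with the MDM and with simulations. We ask how many moments are needed to guarantee such agreement.

Two are not enough, even for a small project. Take 66 parallel activities whose durations are standard normal, up to a common shift, and one more whose duration is almost constant at 4. Under any dependence, the last activity is critical with probability above $0.997$. Given means and variances alone, the MMM assigns it a persistency of about $0.015$.

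Throughout, $\tilde c_i$ is normal with arbitrary mean $\mu_i$ and standard deviation $\sigma_i>0$. The range given to the model is $\mathbb R$, the number $m=2k\ge2$ is even, and no variable is constant on $\mathcal X$. We write $\boldsymbol x^m$ for the MMM persistencies, $\boldsymbol x^\infty$ for the MDM persistencies, and $\boldsymbol p$ for the true persistencies when the coefficients are independent.

**Definition 1.** *For positive weights $\boldsymbol a$, the **size** of Problem (1) and the **distance** between $\boldsymbol x,\boldsymbol y\in\operatorname{conv}\mathcal X$ are*

$$N_{\boldsymbol a}=\frac{\sum_i a_i}{\max_{\boldsymbol v\in\mathcal X}\boldsymbol a^\top\boldsymbol v},\qquad d_{\boldsymbol a}(\boldsymbol x,\boldsymbol y)=\frac{\max_{S\subseteq\{1,\dots,n\}}\big|\sum_{i\in S}a_i(x_i-y_i)\big|}{\max_{\boldsymbol v\in\mathcal X}\boldsymbol a^\top\boldsymbol v}.$$

The distance lies in $[0,1]$. For the bases of a matroid of rank $r$ with unit weights, $N_{\boldsymbol 1}=n/r$ and $d_{\boldsymbol 1}(\boldsymbol x,\boldsymbol y)=\|\boldsymbol x-\boldsymbol y\|_1/(2r)$.

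The answer is governed by the function

$$\rho(\gamma)=\frac{1-e^{-s}}{s}\exp\Big(1-\frac{s}{e^s-1}\Big),\qquad s=\frac{2\pi}{\sqrt{\gamma-1}},\qquad 1<\gamma<\infty,\tag{2}$$

with $\rho(\gamma)=0$ for $\gamma\le1$ and $\rho(\infty)=1$. Table 1 shows the resulting errors.

**Table 1.** Limiting worst-case error at size $N$ with $m\sim\gamma\ln N$ moments

| $\gamma$ | $\le1$ | 2 | 5 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| $d_{\boldsymbol\sigma}(\boldsymbol x^m,\boldsymbol x^\infty)$, all 0-1 problems | 1 | 0.573 | 0.282 | 0.152 | 0.016 | 0 |
| $d_{\boldsymbol 1}(\boldsymbol x^m,\boldsymbol p)$, matroids | 1 | 0.653 | 0.488 | 0.428 | 0.374 | 0.368 |

Both models are known to reduce to univariate bounds on $E(\tilde c_i-z)_+$ and to separable concave programs [3, 15, 16]. These bounds have been worked out for up to four moments [11]. Das, Dhara and Natarajan [8] showed that with the mean and one fixed higher moment they behave like those of a power law.

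The closest work on many moments is that of Lindsay and Basak [13], who use the classical Christoffel function bound to study how well moments determine the tail of a single distribution. Recent papers examine what moments can and cannot determine in robust search [14] and in quantile and newsvendor problems [7].

For optimal *values*, a logarithmic number of moments is familiar from the inequality $E\max_i|\xi_i|\le(\sum_iE|\xi_i|^m)^{1/m}$. This inequality gives no control of solutions. To our knowledge, neither the threshold nor the error curves for persistency have appeared before.

**Structure and contributions of the paper:**

1. In Sect. 2, we recall how the MMM replaces the normal tail by a surrogate tail $G_m$.
2. In Sect. 3, we find the exact asymptotic ratio of the two tails at points $\tau\sqrt{2m}$ with $|\tau|<1$.
3. In Sect. 4, we prove that the worst-case weighted error over all 0-1 problems tends to $1-\rho(\gamma)$.
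4. In Sect. 5, we specialize to projects, and show that triangular durations can require polynomially many moments.
5. In Sect. 6, we obtain the exact unweighted errors for matroids, against both the MDM and independent coefficients.

## 2. Review: Moment Cones, Quadrature Rules and Thresholds

Let $\xi$ be standard normal, with density $\varphi$, tail $\bar\Phi$ and moment vector $\boldsymbol g=(E\xi^j)_{j=0}^m$. Its hazard rate $H=\varphi/\bar\Phi$ satisfies $H(z)\le z_++1$, and $H(z)\sim z$ as $z\to\infty$.

Let $\mathbb M\subseteq\mathbb R^{m+1}$ be the closed moment cone on $\mathbb R$. It is dual to the cone of nonnegative polynomials of degree at most $m$, and it contains $\boldsymbol g$ in its interior. Each of its elements is the moment vector of a finitely supported measure plus a nonnegative multiple of $(0,\dots,0,1)$; see [12]. After standardizing the coefficients, Formulation (6) of [4] reads

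$$\max_{\boldsymbol x\in\operatorname{conv}\mathcal X}\ \sum_i\big(\mu_ix_i+\sigma_iI_m(x_i)\big),\qquad I_m(x)=\max\{w_1:\ w_0=x,\ \boldsymbol w\in\mathbb M,\ \boldsymbol g-\boldsymbol w\in\mathbb M\}.\tag{3}$$

The MDM is the same program with $I_\infty(x)=\int_0^x\bar\Phi^{-1}(u)\,du$ [16].

Put $\psi_m(z)=\max_{0\le x\le1}(I_m(x)-zx)$. Then $\psi_\infty(z)=E(\xi-z)_+$, with unique maximizer $G_\infty(z):=\bar\Phi(z)$. For finite $m$ the point $\boldsymbol w=\boldsymbol g/2$ is strictly feasible, so conic duality gives

$$\psi_m(z)=\min\{EQ(\xi):\ \deg Q\le m,\ Q(t)\ge(t-z)_+\text{ for all }t\in\mathbb R\}.\tag{4}$$

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for $\varphi$, and let $K=\sum_{j=0}^kh_j^2$. For real $(\alpha,\alpha')\ne(0,0)$, the zeros of $\alpha h_{k+1}+\alpha'h_k$ are real and simple. A *rule* is the measure that places mass $1/K(t)$ at each zero $t$ of such a polynomial. The following facts are classical [1, Chaps. 1–2], [9, Chap. I].

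**Proposition 1.**

*(a) The rules with $\alpha\neq0$ are exactly the measures with at most $k+1$ atoms that have the moments of $\xi$ through order $m$. Every $t$ with $h_k(t)\ne0$ is an atom of one of them.*

*(b) The rule with $\alpha=0$ is the only measure with at most $k$ atoms that has the moments of $\xi$ through order $m-1$. Its $m$th moment is less than $E\xi^m$.*

*(c) (Chebyshev–Markov–Stieltjes) If $t$ is an atom of a rule $\nu$, then $\nu((t,\infty))\le\bar\Phi(t)\le\nu([t,\infty))$.*

The next two lemmas use standard arguments, which we include for completeness.

**Lemma 1.** *The maximizer $G_m(z)$ in the definition of $\psi_m(z)$ is unique. There is a rule $\nu_z$, with no atom at $z$, such that*

$$\psi_m(z)=\int(t-z)_+\,d\nu_z,\qquad G_m(z)=\nu_z((z,\infty)).$$

*Proof.* Fix an optimal $Q$ in (4). It is not affine, and it cannot touch $(t-z)_+$ at the corner $z$. If it has $j$ contact points on one side of $z$, Rolle's theorem gives at least $2j-2$ zeros of $Q''$ on that side. Hence there are at most $1+\frac12\deg Q$ contact points.

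Let $\boldsymbol w$ be primal optimal, and let $\nu^1,\nu^0$ be the measures in the representations of $\boldsymbol w$ and $\boldsymbol g-\boldsymbol w$. By complementary slackness, $\nu^1$ is carried by the contact points above $z$, and $\nu^0$ by those below. If $\deg Q=m$, both multiples of $(0,\dots,0,1)$ also vanish, so $\nu_z=\nu^0+\nu^1$ is a rule by Proposition 1(a). Otherwise it is a rule by Proposition 1(b).

The weights on the at most $k+1$ contact points are determined by the moments through order $k\le m-1$. Therefore $w_0=\nu_z((z,\infty))$ is unique. □

It follows that $\psi_m$ is convex and differentiable, with $\psi_m'=-G_m$. From (4) we have $\psi_\infty\le\psi_{m+2}\le\psi_m$ and $\psi_m(-z)=\psi_m(z)+z$. Taking $Q=t^2/(4z)$ gives $\psi_m(z)\le1/(4z)$ for $z>0$. Thus $G_m$ is a continuous nonincreasing map onto $(0,1)$, and

$$G_m(-z)=1-G_m(z),\qquad\psi_m(b)=\int_b^\infty G_m\ \ge\ (z-b)G_m(z)\quad\text{for }z\ge b.\tag{5}$$

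**Lemma 2.** *For $m\le\infty$, Problem (3) has a unique solution $\boldsymbol x^m$. A point $\boldsymbol x\in\operatorname{conv}\mathcal X$ equals $\boldsymbol x^m$ if and only if there are thresholds $\boldsymbol\lambda$ such that $\boldsymbol x$ maximizes $\boldsymbol\lambda^\top\boldsymbol x$ over $\operatorname{conv}\mathcal X$ and $x_i=G_m((\lambda_i-\mu_i)/\sigma_i)$ for all $i$.*

*Proof.* The objective $F$ is concave on $[0,1]^n$, and $\operatorname{conv}\mathcal X$ meets $(0,1)^n$. So $\boldsymbol x$ is optimal exactly when some supergradient $\boldsymbol\lambda$ of $F$ at $\boldsymbol x$ is normal to $\operatorname{conv}\mathcal X$ at $\boldsymbol x$. This is the stated condition. Any other optimum would also maximize $F(\boldsymbol v)-\boldsymbol\lambda^\top\boldsymbol v$ over the cube, and that maximizer is unique. □

## 3. Normal Moments: Analysis of the Surrogate Tail

Define $f(\tau)=0$ for $-1<\tau\le0$ and $f(\tau)=-\ln\rho(\tau^{-2})$ for $0<\tau<1$. In the second case,

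$$e^{f(\tau)}=Ae^{B-1},\quad\text{where}\quad s=\frac{2\pi\tau}{\sqrt{1-\tau^2}},\quad A=\frac{s}{1-e^{-s}},\quad B=\frac{s}{e^s-1}=A-s.\tag{6}$$

**Proposition 2.**

*(a) For each $\eta<1$ there is a constant $C$ such that, for all large $m$ and all $|z|\le\eta\sqrt{2m}$,*

$$\bar\Phi(z+C/\sqrt m)\le G_m(z)\le\bar\Phi(z-C/\sqrt m).$$

*(b) If $m\to\infty$ and $z/\sqrt{2m}\to\tau\in(-1,1)$, then $G_m(z)/\bar\Phi(z)\to e^{f(\tau)}$. If $\tau>0$, then also $z^2\psi_m(z)/\varphi(z)\to e^{f(\tau)}$.*

Near $z$, the normal density is almost exponential and the atoms of a rule are almost equally spaced. The extremal rule only has to choose the offset of this lattice. Similar lattice sums occur in one-sided approximation by entire functions [10]. We first locate the atoms with a Prüfer phase argument. For zeros of Hermite polynomials the conclusion is classical [17], but we need it uniformly over all rules.

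**Lemma 3.** *Fix $\eta<1$ and let $\omega(t)=\sqrt{k+1-t^2/4}$. As $m\to\infty$, the following hold uniformly over $|t|\le\eta\sqrt{2m}$ and over all rules.*

*(a) $K(t)\varphi(t)=(1+o(1))\,\omega(t)/\pi$.*

*(b) The atoms in this interval are the solutions of $\Theta(t)\in\pi\mathbb Z$, for a function $\Theta$ with $\Theta'=\omega+O(m^{-1/2})$.*

*Proof.* Put $\ell=\sqrt{k+1}$, $U=h_{k+1}\sqrt\varphi$ and $V=h_k\sqrt\varphi$. The Hermite recurrences give

$$U'=\ell V-tU/2,\qquad V'=-\ell U+tV/2.$$

By the Christoffel–Darboux formula,

$$D:=K\varphi=\ell(U'V-V'U)=\ell^2(U^2+V^2)-\ell tUV,\qquad\text{so that}\qquad D'=-\ell UV.$$

Write $t=2\ell\cos\beta$ with $0<\beta<\pi$. Then $\omega=\ell\sin\beta$, the factor $\sin\beta$ is bounded away from zero, and $\beta'=O(1/\ell)$. The complex function $W=U-e^{-\mathrm i\beta}V$ satisfies

$$D=\ell^2|W|^2,\qquad V\sin\beta=\operatorname{Im}W,\qquad U\sin\beta=\operatorname{Im}(e^{\mathrm i\beta}W),\qquad W'=-\mathrm i\omega W+\mathrm i\beta'e^{-\mathrm i\beta}V.$$

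Hence $D'/D=O(1/\ell)$ and $W'/W=-\mathrm i\omega+O(1/\ell)$.

The function $y\mapsto2D(2\ell y)/\ell$ is the scaled mean eigenvalue density of the Gaussian unitary ensemble of order $k+1$. By Wigner's theorem it converges weakly to $\frac2\pi\sqrt{1-y^2}$ [2, Sects. 3.2–3.3]. Its logarithm is Lipschitz on compact subsets of $(-1,1)$, uniformly in $k$, so the convergence is uniform there. This proves (a).

For (b), note that $(\alpha U+\alpha'V)\sin\beta=\operatorname{Im}\big((\alpha e^{\mathrm i\beta}+\alpha')W\big)$. The factor $\alpha e^{\mathrm i\beta}+\alpha'$ is nonzero and has modulus at least $|\alpha|\sin\beta$, so its logarithmic derivative is $O(1/\ell)$. Take $\Theta$ to be minus a continuous argument of $(\alpha e^{\mathrm i\beta}+\alpha')W$. □

*Proof of Proposition 2.* Apply Lemma 3(b) with a slightly larger $\eta$. The rule $\nu_z$ has consecutive atoms $t_-<z<t_+$ within $C/\sqrt m$ of $z$. Proposition 1(c) gives $\bar\Phi(t_+)\le G_m(z)\le\bar\Phi(t_-)$, which proves (a). It also gives $|\ln(G_m(z)/\bar\Phi(z))|\le C(z_++2)/\sqrt m$, which proves (b) for $\tau\le0$.

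Let $\tau>0$, and let $\nu$ be any rule. We first show that the atoms beyond $z+1$ are negligible. There is an atom in $[z+\frac12,z+1]$, so their total mass is at most $\bar\Phi(z+\frac12)\le\varphi(z)e^{-z/2}$. The $m$th moment of $\nu$ is at most $m^{m/2}$. Splitting at $L=e^2\sqrt m$, and using $z^2\le2m$ and $L=O(z)$, we obtain

$$\int_{(z+1,\infty)}(t-z)\,d\nu\le L\varphi(z)e^{-z/2}+Le^{-2m}=o(\varphi(z)/z^2).$$

Write the atoms in $(z,z+1]$ as $z+u_j/z$, with $u_0<u_1<\cdots$. Since $\pi z/\omega(z)\to s$, Lemma 3 shows that $u_0\le s+o(1)$, that $u_{j+1}-u_j=s+o(1)$, and that the $j$th atom has mass

$$(1+o(1))\,\frac sz\,\varphi(z)\exp\Big(-u_j-\frac{u_j^2}{2z^2}\Big).$$

All three estimates are uniform in $j$ and $\nu$. By dominated convergence, uniformly in $\nu$,

$$\frac{z^2}{\varphi(z)}\int(t-z)_+\,d\nu=\sum_{j\ge0}s(u_0+js)e^{-u_0-js}+o(1)=A(u_0+B)e^{-u_0}+o(1).$$

The function $A(u+B)e^{-u}$ has maximum $Ae^{B-1}$, attained at $u=1-B\in(0,s)$. Taking $\nu=\nu_z$ bounds $\psi_m(z)$ from above. By Proposition 1(a), some rule with all $m$ moments correct has $u_0=1-B+o(1)$. By (4), this rule gives the matching lower bound. Hence $z^2\psi_m(z)/\varphi(z)\to e^{f(\tau)}$.

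Now apply this limit at $z+u/z$ for each fixed $u\in\mathbb R$. The convex functions $u\mapsto z^2\psi_m(z+u/z)/\varphi(z)$ converge pointwise to $e^{f(\tau)-u}$, so their derivatives at $0$ converge. This says that $zG_m(z)/\varphi(z)\to e^{f(\tau)}$. Since $\bar\Phi(z)\sim\varphi(z)/z$, part (b) follows. □

Different variables of one problem can have different values of $\tau$. The next lemma lets us compare them.

**Lemma 4.** *On $[0,1)$ the function $f$ is continuous, increasing, convex and unbounded. In particular, $0\le f(\zeta\tau)\le\zeta_+f(\tau)$ for $|\zeta|\le1$ and $0\le\tau<1$.*

*Proof.* Continuity at $0$ and unboundedness follow from (6). We have $A'/A=(1-B)/s$ and $B'/B=(1-A)/s$, so $df/ds=(1-AB)/s$. Put $v=s/2$ and $\chi(v)=\sinh^2v/v^2-1$. Then $AB=1/(1+\chi)$, and

$$f'(\tau)=\frac{1-AB}{\tau(1-\tau^2)}=\frac{\chi}{1+\chi}\cdot\frac{(v^2+\pi^2)^{3/2}}{\pi^2v}>0.$$

The function $\chi$ is a power series in $v^2$ with positive coefficients and no constant term, so $v\chi'\ge2\chi$. Also $1+\chi\le e^{v^2/3}$. Therefore

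$$v\frac{d}{dv}\ln f'\ \ge\ 2e^{-v^2/3}-\frac{\pi^2-2v^2}{\pi^2+v^2}\ \ge\ 2e^{-v^2/3}-\Big(1-\frac{v^2}5\Big)_+.$$

The right side is positive, because $1-v^2/5=\frac35\big(1+\frac{2-v^2}3\big)\le\frac35e^{2/3}e^{-v^2/3}$. Since $v$ increases with $\tau$, so does $f'$. □

## 4. Marginal Moment Model: The Worst-Case Error

We can now state the main result.

**Theorem 1.** *Let $\mathcal E(N,m)$ be the supremum of $d_{\boldsymbol\sigma}(\boldsymbol x^m,\boldsymbol x^\infty)$ over all problems (1), in any dimension, with normal marginals and $N_{\boldsymbol\sigma}\le N$. If $N\to\infty$ and $m/\ln N\to\gamma\in[0,\infty]$, then*

$$\mathcal E(N,m)\to1-\rho(\gamma).$$

The upper bound uses the feasible region only through the monotonicity of its normal cones. It is trivial for $\gamma\le1$. For $\gamma>1$, set

$$b=\sqrt{2\ln N}+1,\qquad\tau_0=\lim\frac b{\sqrt{2m}}=\gamma^{-1/2},\qquad\kappa=f(\tau_0)=-\ln\rho(\gamma).$$

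By Proposition 2, together with the monotonicity of $\psi_m$ in $m$ when $\gamma=\infty$,

$$\psi_m(b)+G_m(b)+\bar\Phi(b)=O(\varphi(b)),\qquad b^2N\varphi(b)\to0.\tag{7}$$

Let $J(x,y)=(x-y)\ln(x/y)$. This function is nonnegative, convex and positively homogeneous. The main step is the following scalar inequality.

**Lemma 5.** *Let $\gamma>1$. Uniformly over $z,\hat z\in[-b,b]$, the numbers $x=G_m(z)$ and $y=\bar\Phi(\hat z)$ satisfy*

$$(b+1)(x-y)(z-\hat z)\le\kappa(x-y)_+-J(x,y)+o(x+y).\tag{8}$$

*Proof.* By passing to subsequences, it suffices to treat sequences with $z/b\to\zeta\in[-1,1]$ that stay in one of the cases below. Let $q=\bar\Phi(z)$ and $\delta=\ln(x/q)$. By Proposition 2 and Lemma 4, $\delta$ converges to $f(\zeta\tau_0)\in[0,\zeta_+\kappa]$.

The mean value theorem gives $\ln(y/q)=H(t)(z-\hat z)$ for some $t$ between $z$ and $\hat z$. So the left side of (8) equals $\Lambda\Pi$, where

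$$\Lambda=\frac{b+1}{H(t)}\ge1,\qquad\Pi=(x-y)\ln\frac yq=\delta(x-y)-J(x,y).$$

If $\Pi\le0$, then $\Lambda\Pi\le\Pi$ and (8) follows. If $\Pi>0$, then $y$ lies between $q$ and $x$, so $|z-\hat z|\le C/\sqrt m$ by Proposition 2(a). Two cases remain.

*Case 1.* Suppose $\zeta>0$. Then $\Lambda\to1/\zeta$, so $\Lambda\delta$ has a limit in $[0,\kappa]$. Now (8) follows from $\Lambda\Pi\le\Lambda\delta(x-y)-J(x,y)$.

*Case 2.* Suppose $\zeta\le0$. Then $\delta\to0$, so $x-y$ and $J(x,y)$ are both $o(x)$. Since $(b+1)|z-\hat z|$ is bounded, every term of (8) is $o(x)$. □

The lower bound already holds for the problem of choosing one item. We prove it in a form that also serves Sect. 6.

**Lemma 6.** *Consider the problems with normal marginals and at most $N$ variables in which $\mathcal X$ is the set of unit vectors. Let $N\to\infty$ and $m/\ln N\to\gamma\in[0,\infty]$. The suprema of $d_{\boldsymbol\sigma}(\boldsymbol x^m,\boldsymbol x^\infty)$ and of $d_{\boldsymbol 1}(\boldsymbol x^m,\boldsymbol x^\infty)$ are at least $1-\rho(\gamma)-o(1)$. The supremum of $d_{\boldsymbol 1}(\boldsymbol x^m,\boldsymbol p)$ is at least $e^{-\rho(\gamma)}-o(1)$.*

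*Proof.* Given $z$, put $G=G_m(z)$, $q=\bar\Phi(z)$ and $M=\lceil1/G\rceil-1$, so that $1-G\le MG<1$. Let items $1,\dots,M$ be standard normal. Let item $0$ have standard deviation $\varepsilon<1$ and mean $z-\varepsilon z_0$, where $G_m(z_0)=1-MG$. Lemma 2, with all thresholds equal to $z$, gives $\boldsymbol x^m=(1-MG,G,\dots,G)$.

The MDM has a common threshold $\lambda$, which satisfies

$$M\bar\Phi(\lambda)+\bar\Phi\big(z_0+(\lambda-z)/\varepsilon\big)=1.$$

As $\varepsilon\to0$, this forces $\liminf\lambda\ge z$. So in the limit the MDM gives items $1,\dots,M$ a total of at most $Mq\le q/G$. Moreover, $p_0\to(1-q)^M$. Provided that $\lceil1/G\rceil\le N$, the first two suprema are therefore at least $1-G-q/G$, and the third is at least $(1-q)^{1/G}-G$.

It remains to choose $z$. Passing to subsequences, we may assume that $m\to\infty$ or that $m$ is constant.

*Case 1.* Suppose $m\to\infty$ and $\gamma<\infty$. Take $z=\tau\sqrt{2m}$ with $0<\tau<\min(1,\gamma^{-1/2})$. Then $G\to0$ and $q/G\to\rho(\tau^{-2})$. Since $\ln(1/G)\sim\tau^2m$, eventually $\lceil1/G\rceil\le N$. Let $\tau$ increase to its upper limit.

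*Case 2.* Suppose $\gamma=\infty$. For fixed $z$ we have $G\to q$. Now let $z\to\infty$.

*Case 3.* Suppose $m$ is constant, so that $\gamma=0$. For large $z$, a rule with an atom at $z+1$ shows that $\int_z^\infty G_m=\psi_m(z)\ge1/K(z+1)$. Since $K$ is a polynomial, $G_m/\bar\Phi$ is unbounded at infinity. A suitable fixed $z$ therefore makes both $G$ and $q/G$ as small as we like. □

*Proof of Theorem 1.* In view of Lemma 6, only the upper bound for $\gamma>1$ remains. Rescale the objective so that $\max_{\boldsymbol v\in\mathcal X}\boldsymbol\sigma^\top\boldsymbol v=1$, and hence $\sum_i\sigma_i\le N$.

Let $\boldsymbol x=\boldsymbol x^m$ and $\boldsymbol y=\boldsymbol x^\infty$ have thresholds $\lambda_i=\mu_i+\sigma_iz_i$ and $\hat\lambda_i=\mu_i+\sigma_i\hat z_i$. Adding the inequalities $\boldsymbol\lambda^\top(\boldsymbol x-\boldsymbol y)\ge0$ and $\hat{\boldsymbol\lambda}^\top(\boldsymbol y-\boldsymbol x)\ge0$ gives

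$$\sum_i\sigma_i(x_i-y_i)(z_i-\hat z_i)\ge0.\tag{9}$$

Let $z_i^\circ,\hat z_i^\circ$ be the projections of $z_i,\hat z_i$ onto $[-b,b]$. Put $x_i^\circ=G_m(z_i^\circ)$ and $y_i^\circ=\bar\Phi(\hat z_i^\circ)$. By (5) and (7), both $|x_i-x_i^\circ|$ and $|y_i-y_i^\circ|$ are $O(\varphi(b))$.

We also have $(x_i-y_i)(z_i-z_i^\circ)\le\psi_m(b)$. This follows from (5), using $x_i-y_i\le G_m(z_i)$ when $z_i>b$, and $y_i-x_i\le G_m(-z_i)$ when $z_i<-b$. In the same way, $(y_i-x_i)(\hat z_i-\hat z_i^\circ)\le\psi_\infty(b)\le\psi_m(b)$. Consequently,

$$(x_i-y_i)(z_i-\hat z_i)\le(x_i^\circ-y_i^\circ)(z_i^\circ-\hat z_i^\circ)+O(b\varphi(b)).$$

Write $\Delta=d_{\boldsymbol\sigma}(\boldsymbol x,\boldsymbol y)$. Multiply (9) by $b+1$ and apply Lemma 5 and (7). Uniformly over all instances,

$$\sum_i\sigma_iJ(x_i^\circ,y_i^\circ)\le\kappa\sum_i\sigma_i(x_i^\circ-y_i^\circ)_++o(1)\le\kappa\Delta+o(1).$$

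Let $S$ attain the maximum in Definition 1, and put $X=\sum_{i\in S}\sigma_ix_i^\circ$ and $Y=\sum_{i\in S}\sigma_iy_i^\circ$. Then $|X-Y|=\Delta+o(1)$ and $\max(X,Y)\le1+o(1)$. Since $J$ is nonnegative and sublinear, $J(X,Y)\le\kappa\Delta+o(1)$.

Along any sequence of instances on which $\Delta$ stays away from zero, it follows that $|\ln(X/Y)|\le\kappa+o(1)$. Hence

$$\Delta=\max(X,Y)\big(1-e^{-|\ln(X/Y)|}\big)+o(1)\le1-e^{-\kappa}+o(1)=1-\rho(\gamma)+o(1).\qquad\square$$

**Remarks.**

(a) Expanding (2) gives $1-\rho(\gamma)\sim\pi^2/(6\gamma)$ as $\gamma\to\infty$. For small $\epsilon$, a limiting worst-case error of $\epsilon$ thus takes about $(\pi^2/(6\epsilon))\ln N$ moments. The semidefinite blocks in (3) then have order $O(\epsilon^{-1}\ln N)$.

(b) The failure for $\gamma\le1$ is due to a lack of information. In Lemma 6, replace the law of items $1,\dots,M$ by $\nu_z$. The moments through order $m-1$ are unchanged, but the MDM solution becomes $\boldsymbol x^m$. No method that sees only these moments can have error below $\frac12-o(1)$ on both instances.

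## 5. Application in Project Management

Let $\mathcal X$ be the set of paths of a project network. Then $N_{\boldsymbol\sigma}$ is the sum of all standard deviations divided by their largest sum along a path. It is at most the number of paths needed to cover the activities, however long those paths are. The instances of Lemma 6 consist of parallel activities, so Theorem 1 remains sharp for projects.

The project experiments in [4] also use triangular durations with known ranges. One might expect bounded durations to need fewer moments. In the worst case they need at least order $N^{1/4}$, so the logarithmic threshold does not extend to arbitrary marginals.

**Proposition 3.** *For every $m=2k$ and $\delta>0$, there is a project with $\lceil(k+2)^4/8\rceil+1$ parallel activities, all with symmetric triangular durations, that has the following property. One activity is critical with probability at least $1-\delta$ under every dependence. The MMM, given the ranges and $m$ moments, assigns it persistency zero.*

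*Proof.* Give $M=\lceil(k+2)^4/8\rceil$ activities the range $[0,1]$, and give activity $0$ the range $[1-2\varepsilon,1-\varepsilon]$. For small $\varepsilon$, activity $0$ is critical with probability at least $1-8M\varepsilon^2\ge1-\delta$.

The Gauss–Radau rule for the triangular law on $[0,1]$ is supported in $[0,1]$ and has the same first $m$ moments. Its mass at $1$ is $\min\{EQ^2:\deg Q\le k,\ Q(1)=1\}$ [9]. The triangular density is at least $\frac23$ times the density $6t(1-t)$. For the latter, the Jacobi polynomials [17] give the minimum $12/((k+1)(k+2)^2(k+3))$. So the mass at $1$ is at least $1/M$.

The MMM may therefore select each of the $M$ activities with probability $1/M$ and conditional duration $1$. This solution has value $1$. Every feasible solution has value at most $1-\varepsilon x_0$, so $x_0=0$ at every optimum. □

## 6. Application in Spanning Tree and Matroid Problems

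For matroids we can remove the weights, and we can also compare with independent coefficients. After a change of sign, the result covers minimum spanning trees of connected graphs without loops or bridges. There $n/r$ is about half the average degree.

**Theorem 2.** *Let $\mathcal X$ range over the sets of bases of matroids without loops or coloops, with $n$ elements, rank $r$ and $n/r\le N$. Let the marginals be arbitrary normal distributions with positive variances. If $N\to\infty$ and $m/\ln N\to\gamma\in[0,\infty]$, then*

$$\sup\frac{\|\boldsymbol x^m-\boldsymbol x^\infty\|_1}{2r}\to1-\rho(\gamma),\qquad\sup\frac{\|\boldsymbol x^m-\boldsymbol p\|_1}{2r}\to e^{-\rho(\gamma)}.$$

We use a familiar substitution property of the greedy algorithm.

**Lemma 7.** *Let $T$ and $T'$ be maximum weight bases for $\boldsymbol c$ and $\boldsymbol\lambda$ respectively, and let $S=\{i:c_i>\lambda_i\}$. Then $|T\cap S|\ge|T'\cap S|$.*

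*Proof.* For small $\varepsilon>0$, replace $\boldsymbol c$ by $\boldsymbol c+\varepsilon\boldsymbol 1_T$ and $\boldsymbol\lambda$ by $\boldsymbol\lambda+\varepsilon\boldsymbol 1_{T'}+2\varepsilon\boldsymbol 1$. Perturb slightly so that all $2n$ numbers are distinct. The set $S$ is unchanged, and $T,T'$ are now the unique optima.

Change $\boldsymbol\lambda$ into $\boldsymbol c$ one coordinate at a time. An element is in the optimal basis exactly when the heavier elements do not span it. So raising the weight of $i\in S$ lets no element other than $i$ enter, and lowering the weight of $i\notin S$ lets no element other than $i$ leave. All bases have the same size, so neither step decreases the number of basis elements in $S$. □

*Proof of Theorem 2.* Lemma 6 gives the lower bounds. The upper bounds are trivial for $\gamma\le1$, so let $\gamma>1$ and write $\rho=\rho(\gamma)$. There is a sequence $\epsilon_N\to0$ such that, for all $z\in\mathbb R$,

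$$\rho\,G_m(z)-\epsilon_N\big(G_m(z)+1/N\big)\le\bar\Phi(z)\le G_m(z)+\epsilon_N\big(G_m(z)+1/N\big).$$

For $|z|\le b$, this follows from Proposition 2 and Lemma 4. For $z>b$, both tails are $o(1/N)$ by (7). For $z<-b$, both are $1-o(1)$.

Let $\boldsymbol x=\boldsymbol x^m$ have thresholds $\boldsymbol\lambda$, and put $q_i=P(\tilde c_i>\lambda_i)$. Since $\sum_ix_i=r$ and $n/N\le r$, summing gives

$$\sum_i(q_i-x_i)_+=o(r),\qquad\sum_i(\rho x_i-q_i)_+=o(r).\tag{10}$$

Let $\boldsymbol y=\boldsymbol x^\infty$ have thresholds $\hat{\boldsymbol\lambda}$, and let $S=\{i:\hat\lambda_i>\lambda_i\}=\{i:y_i<q_i\}$. The points $\boldsymbol x$ and $\boldsymbol y$ are averages of bases that are optimal for $\boldsymbol\lambda$ and $\hat{\boldsymbol\lambda}$ respectively. Lemma 7 therefore gives $\sum_{i\in S}y_i\ge\sum_{i\in S}x_i$. Hence $\sum_i(q_i-y_i)_+\le\sum_{i\in S}(q_i-x_i)\le o(r)$, and

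$$\tfrac12\|\boldsymbol x-\boldsymbol y\|_1\le\sum_i(x_i-q_i)_++\sum_i(q_i-y_i)_+\le(1-\rho)r+o(r).$$

This proves the first limit.

For the second, recall that the $\boldsymbol\lambda$-optimal bases are the bases of a matroid. Denote its rank function by $\operatorname{rk}$. The point $\boldsymbol x$ lies in its base polytope. Let $T$ be the optimal basis for independent coefficients $\tilde{\boldsymbol c}$, and let $R=\{i:\tilde c_i>\lambda_i\}$. Lemma 7 gives $|T\cap R|\ge\operatorname{rk}R$. Since

$$P(i\in T\cap R)\le\min(p_i,q_i)\le\min(p_i,x_i)+(q_i-x_i)_+,$$

we obtain

$$\sum_i\min(p_i,x_i)\ge E\operatorname{rk}R-o(r).\tag{11}$$

We bound the expected rank by the correlation gap argument of [5, 6]. Let $R_t$ contain each $i$ independently with probability $tx_i$, and put $F(t)=E\operatorname{rk}R_t$. Then

$$F'(t)=\sum_ix_i\,E\big[\operatorname{rk}(R_t\cup\{i\})-\operatorname{rk}(R_t\setminus\{i\})\big]\ge E\sum_{i\notin\operatorname{span}R_t}x_i\ge r-F(t).$$

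Since $F(0)=0$, this gives $F(\rho)\ge(1-e^{-\rho})r$. Coupling $R$ with $R_\rho$ and using (10) shows that $E\operatorname{rk}R\ge F(\rho)-o(r)$. Finally, $\frac12\|\boldsymbol x-\boldsymbol p\|_1=r-\sum_i\min(p_i,x_i)$, so (11) completes the proof. □

The instances of Lemma 6 are bundles of parallel edges, and any number of copies can be joined in series. Both limits therefore also hold for spanning trees of multigraphs with any prescribed number of vertices, at least two.

## 7. Conclusions

For normal coefficients, the marginal moment model has a threshold at $\ln N$ moments. At or below the threshold, its worst-case error tends to the largest possible value. Above it, the limiting error is given exactly by (2). Relative to the marginal distribution model, this error vanishes only when $m/\ln N\to\infty$. The results are asymptotic and concern the worst case, so they are consistent with the good behavior of two moments on the networks tested in [4]. Finding the corresponding curves for other marginals, including triangular ones, remains open.
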